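# Preserving a Speaker Offset Between Segments: Average-Case Polynomial-Time Decoding for Gaussian Segmental HMMs of Bounded Spread

Claude

*Autonomous unpublished manuscript*

## Abstract

The gaussian segmental hidden Markov model is extended by a gaussian speaker offset, which is drawn once and added to every frame. Worst-case decoding then becomes NP-hard. It is shown that, for utterances generated by the model, a randomised beam search with $(NT/\varepsilon)^{O(\kappa^7)}$ hypotheses approximates both the likelihood and the posterior distribution of the path with mean error $\varepsilon$. Here $N$ is the number of states, $T$ is the number of frames, and $\kappa$ bounds the spread of the durations and variances. The feature channels are assumed independent given the path and the speaker. The beam width does not depend on the feature dimension, and no mixing condition is needed. The proof bounds the information lost when the speaker is unknown. For a conventional gaussian HMM with a common covariance matrix, this loss is at most $\pi\log N$ nats for the entire utterance.

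## Contents

1. Executive Summary
2. Introduction
3. Segmental HMMs with a Speaker Offset
4. Mathematical Analysis of the Information Loss
5. Relationship with the Entropy Power Inequality
6. Recognition with a Speaker Offset
7. Conclusions

A. Proof of the tail bound in Claim 3

B. Proof of Claim 4

## 1 Executive Summary

A segmental hidden Markov model (HMM) fixes the characteristics of the speaker for the length of one segment, and then chooses them afresh. The memorandum which introduced these models [1] ends by identifying this as a shortcoming. The obstacle to removing it is computational. If all segments share a speaker, the score of each depends on the labels of all the others, and dynamic programming no longer applies.

This report overcomes the obstacle when the speaker is represented by an additive gaussian offset in the feature space. The main result (Claim 5) is that a standard beam decoder comes arbitrarily close to the minimum error probability in polynomial time, in any number of dimensions. The channels must be conditionally independent, the durations and variances must have bounded spread, and the utterance must come from the model. Under standard complexity assumptions neither of the last two conditions can simply be dropped (Claim 6). The exponent obtained is large, so the result establishes tractability and does not prescribe a practical beam width.

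## 2 Introduction

In the segmental HMM of Russell [1], a target is drawn on entry to a state and the frames of the segment are scattered about it. Holmes and Russell [2] later allowed the target to be a trajectory. In both cases the targets of different segments are independent given the state sequence. Earlier work relevant to a variable shared by all segments falls into three groups.

(a) **Speaker modelling.** Hazen [3] exploits correlations between sounds from one speaker, and Yu and Gales [4] integrate over a speaker transform. These methods use approximations which carry no guarantee of near-optimal recognition. Integration over a grid of speakers has a cost exponential in the dimension of the speaker space.

(b) **Worst-case complexity.** Lerner and Parr [5] show that even approximate inference is NP-hard in simple conditionally gaussian networks. Their reductions choose the observations, and so leave open the behaviour on data from the model.

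(c) **Particle methods.** One can sample discrete paths and integrate out the gaussian variables exactly [6, 7]. The usual bounds which are polynomial in $T$ require the model to forget its past, and their constants are typically exponential in the dimension [8, section 3.2.2]. A fixed speaker is never forgotten.

The purpose of this report is to show that, under the conditions of section 1, the decoder in (c) needs only polynomially many hypotheses. A beam search fails if later frames reveal that discarded paths were the important ones. Apart from the current segment, later frames bear on earlier labels only through the speaker. It will be shown that even exact knowledge of the speaker adds only $O(\log NT)$ nats of information about the whole path, when the spread is bounded. No earlier dimension-free guarantee for this problem is known to the author.

Section 3 defines the model. Section 4 proves the information bound, with two stages deferred to the appendices, and section 5 relates it to known inequalities. Section 6 derives the guarantee for the decoder and examines its assumptions.

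## 3 Segmental HMMs with a Speaker Offset

### 3.1 Definition of the model

There are $N$ states, $T$ frames and $n$ channels. A *segment* $(i,k,d)$ records that state $i$ occupies frames $k+1,\dots,k+d$. There are at most $NT^2$ segments. A *path* is a sequence of segments which partitions the frames. It is written $x=(x_1,\dots,x_T)$, where $x_t$ is the segment containing frame $t$.

The random path $X$ may have any law under which $X_1,\dots,X_T$ is a Markov chain, not necessarily homogeneous. This includes every semi-Markov model conditioned on a segment ending at frame $T$. In that case the transition probabilities are given by the usual backward recursion.

The speaker-free pattern $W$ is a $T\times n$ array with frames $W_t$ and channels $W^j$. Given $X$, its blocks, one for each segment and channel, are independent gaussian vectors. The mean and covariance of a block depend only on that segment and channel. The mean is arbitrary. The covariance $\Sigma$ is positive definite and has constant row sums:
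$$\Sigma\mathbf 1=\omega\mathbf 1 .$$
Write $\omega_{tj}$ for the row sum of the block containing frame $t$ in channel $j$. The observations are
$$y_t=W_t+s,\qquad s\sim\mathcal N(0,S),$$
where the speaker offset $s$ is independent of $(X,W)$ and $S$ is any covariance matrix.

The model has *spread at most $\kappa$* if

(i) the longest and shortest possible durations satisfy $d_{\max}\le\kappa d_{\min}$, and

(ii) the channels can be rescaled so that every block has $\omega\ge1$ and $\Sigma\preceq\kappa I$.

This rescaling is assumed below. Throughout, $C$ denotes an absolute constant which may change from line to line. An expression such as $P(X\mid W)$ means the conditional probability of the path which actually occurred.

### 3.2 Some simple examples

In the gaussian segmental HMM of [1], with diagonal covariances, a block has
$$\Sigma=\tau_{ij}I+\gamma_{ij}\mathbf 1\mathbf 1^{\top},\qquad \omega=\tau_{ij}+d\gamma_{ij},$$
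and $\omega$ is the largest eigenvalue of $\Sigma$. Suppose that in each channel the $\tau_{ij}$ differ between states by a factor of at most $c$, and likewise the $\gamma_{ij}$. Then the spread is at most $c\,d_{\max}/d_{\min}$. No relation between $\gamma$ and $\tau$ is required.

An independent random slope about the mid-point of a segment, as in [2], leaves the row sums unchanged. Such models are covered whenever (i) and (ii) hold.

A conventional gaussian HMM whose states share a covariance matrix is, after whitening, a model with $d=1$ and $\kappa=1$.

## 4 Mathematical Analysis of the Information Loss

### 4.1 The information bound

Let $W^\circ$ be obtained by subtracting from each channel of $W$ its average over time. Since $W^\circ=y^\circ$, this array is available without knowledge of the speaker. Define the *information loss*
$$\iota=\log\frac{P(X\mid W)}{P(X\mid W^\circ)} .$$

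**Claim 1**

(a) If the spread is at most $\kappa$ and $0<\varepsilon\le\frac12$, then
$$P\big(\iota>C\kappa^7\log(NT/\varepsilon)\big)\le\varepsilon .$$

(b) If all blocks in each channel have the same row sum, and each $X_t$ takes at most $K$ values, then
$$I(X;s\mid y)\le E\iota\le\pi\log K .$$

For a conventional HMM with a common covariance, (b) holds with $K=N$. This is optimal up to the factor $\pi$. Indeed, with one frame and $N$ equally likely, widely separated states, $E\iota$ approaches $\log N$.

The proof is divided into three stages:

- a variance inequality for Markov chains;
- its application to a chain observed in white noise;
- a bound for $\iota$ in terms of the error in predicting the channel averages.

### 4.2 A variance inequality for Markov chains

**Claim 2**

Let $X$ be a finite Markov chain and let $f=(f_1(X_1),\dots,f_T(X_T))$ have real entries. Then
$$\operatorname{Var}\Big(\sum_t f_t(X_t)\Big)\le\pi\sum_t E\,\big|E[f\mid X_t]-Ef\big|^2 .\tag{1}$$

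**Proof**

Assume $Ef=0$. For real $r,t\in(0,T]$ put $F(r)=f_{\lceil r\rceil}(X_{\lceil r\rceil})$ and $F_t(r)=E[F(r)\mid X_{\lceil t\rceil}]$. If $r<t<r'$, the Markov property gives $E[F(r)F(r')]=E[F_t(r)F_t(r')]$. Averaging this identity over $t\in(r,r')$ gives
$$E\Big(\int_0^TF\Big)^2=2\int_0^T E\iint_{r<t<r'}\frac{F_t(r)F_t(r')}{r'-r}\,dr\,dr'\,dt .$$
Hilbert's inequality [9, Theorem 316] states that the kernel $1/(a+b)$ has norm $\pi$ on $L^2(0,\infty)$. The inner double integral is therefore at most
$$\pi\Big(\int_0^tF_t^2\Big)^{1/2}\Big(\int_t^TF_t^2\Big)^{1/2}\le\frac\pi2\int_0^TF_t^2 .$$
This gives (1). ∎

Call a function of $x$ *additive* if it is a sum of functions of the individual $x_t$. A Markov law remains Markov when it is multiplied by the exponential of an additive function and renormalised.

### 4.3 Observation in white noise

Let $\lambda$ range over a bounded interval starting at $0$. Let $\mathcal G_\lambda$ be generated by an initial $\sigma$-field $\mathcal G_0$ and a vector process $Y$ with
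$$dY=b(X)\,d\lambda+d\beta .$$
Here $\beta$ is a standard Brownian motion for $\mathcal G_\lambda\vee\sigma(X)$, and each $b(x)$ is $\mathcal G_\lambda$-adapted. Write $\mathcal G_*$ for the terminal $\sigma$-field, and put
$$\|f\|^2=\int|f|^2d\lambda,\qquad \ell(f)=\int\langle f,dY\rangle-\tfrac12\|f\|^2 .$$
The symbol $\ell_\lambda$ denotes the same expression integrated up to $\lambda$. For a function $\zeta$ of $X$, put
$$m^\zeta=E[b(X)\mid\mathcal G_\lambda,\zeta],\qquad m=E[b(X)\mid\mathcal G_\lambda].$$

Two standard facts will be used [10, chapter 7]. Bayes' formula states that
$$P(x\mid\mathcal G_\lambda)\propto P(x\mid\mathcal G_0)\,e^{\ell_\lambda(b(x))}.$$
The innovations theorem states that $\nu^\zeta=Y-\int m^\zeta d\lambda$ is a Brownian motion for $\mathcal G_\lambda\vee\sigma(\zeta)$. Their integrability conditions hold below, because every drift is an affine function, with bounded coefficients, of variables which are gaussian given $X$.

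By Itô's formula, $\sum_xP(x\mid\mathcal G_0,\zeta)e^{\ell(b(x))}=e^{\ell(m^\zeta)}$. Hence
$$\log\frac{P(\zeta\mid\mathcal G_*)}{P(\zeta\mid\mathcal G_0)}=\ell(m^\zeta)-\ell(m).\tag{2}$$
If $f$ is adapted to $\mathcal G_\lambda\vee\sigma(\zeta)$ and $\|f\|<\infty$, then
$$\ell(m^\zeta)-\ell(f)=\int\langle m^\zeta-f,d\nu^\zeta\rangle+\tfrac12\|m^\zeta-f\|^2 .\tag{3}$$

Fix $u\ge1$. Apply Markov's inequality to the exponential supermartingales of $\pm\frac12$ times the stochastic integral in (3). Except with probability $2e^{-u}$,
$$\tfrac14\|m^\zeta-f\|^2-2u\le\ell(m^\zeta)-\ell(f)\le\tfrac34\|m^\zeta-f\|^2+2u .\tag{4}$$

If $\zeta$ takes at most $K$ values and $\mathcal A\subset\mathcal B$ are $\sigma$-fields, then $E[P(\zeta\mid\mathcal A)/P(\zeta\mid\mathcal B)]\le1$ and $E[1/P(\zeta\mid\mathcal A)]\le K$. Thus each of
$$P(\zeta\mid\mathcal A)\le e^uP(\zeta\mid\mathcal B),\qquad P(\zeta\mid\mathcal A)\ge e^{-u}/K\tag{5}$$
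fails with probability at most $e^{-u}$.

A statement holds *typically* if it fails with probability at most $CTe^{-u}$. Any $O(T)$ instances of (4) and (5) typically hold together.

**Claim 3**

Suppose that $\mathcal G_0$ is trivial, $X$ is a Markov chain, and each $X_t$ takes at most $K$ values. Suppose that $b(x)\in\mathbb R^T$ and that its $t$th coordinate depends on $x$ only through $x_t$. Let $h$ be a $\mathcal G_\lambda$-adapted vector with all $|h_t|\le T^{-1/2}$, and put
$$A=\|\langle h,b(X)-m\rangle\|^2 .$$
Then $EA\le2\pi\log K$, and typically $A\le C(\log K+u)$.

**Proof**

The function $\ell_\lambda(b(x))$ is additive, so the posterior law of $X$ is Markov at every $\lambda$. Apply Claim 2 to this law, integrate over $\lambda$, and use (2) and (3):
$$EA\le\frac\pi T\sum_tE\|m^{X_t}-m\|^2=\frac{2\pi}T\sum_tI(X_t;Y)\le2\pi\log K .$$
The tail bound is proved in appendix A. ∎

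### 4.4 Derivation of the information bound

Fix $\Lambda\ge1$, take independent Brownian motions $B^j$ in $\mathbb R^T$, and put
$$Y^j_\lambda=\lambda W^j+B^j_\lambda,\qquad0\le\lambda\le\Lambda .$$
Run these processes one after another, for $j=1,\dots,n$, and concatenate their increments to form $Y$. Within each channel, $\lambda$ denotes the time since that channel began. Taking the channels in turn allows the row sums to be predicted from earlier channels.

**Claim 4**

Suppose that the spread is at most $\kappa$, and put $K=NT^2$. There are estimates $\hat\omega_{tj}\in[1,\kappa]$, depending only on $Y^1,\dots,Y^{j-1}$, such that typically
$$\frac1T\sum_{j,t}(\omega_{tj}-\hat\omega_{tj})^2\le C\kappa^3(\log K+u).$$

This is proved in appendix B.

**Proof of Claim 1**

Two observation systems are used. The first observes $Y$, and has filtration $\mathcal G$ with $\mathcal G_0$ trivial. Let $\mu$ and $\Sigma$ now denote the mean and block-diagonal covariance of $W^j$ given $X=x$. During channel $j$ the drift is
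$$b(x)=E[W^j\mid X=x,Y^j_\lambda]=(\Sigma^{-1}+\lambda I)^{-1}(\Sigma^{-1}\mu+Y^j_\lambda).$$
Its $t$th coordinate depends on $x$ only through $x_t$, so Claim 3 applies.

Let $v=T^{-1/2}\mathbf 1$. The second system is given $W^\circ$ and the complete mean-subtracted paths $(B^j)^\circ$ at the start, and then observes $\langle v,Y\rangle$. Its filtration $\mathcal H$ contains $\mathcal G$. Since the channels are independent given $X$, its drift is
$$a(x)=E[\langle v,W^j\rangle\mid X=x,(W^j)^\circ,Y^j_\lambda].$$

Put $\iota_\Lambda=\log\big(P(X\mid\mathcal H_*)/P(X\mid\mathcal H_0)\big)$. The denominator equals $P(X\mid W^\circ)$. By martingale convergence the numerator tends to $P(X\mid W)$ as $\Lambda\to\infty$. So $\iota_\Lambda\to\iota$ almost surely. The means converge too, since they are differences of conditional entropies of a finite-valued variable.

Let $\hat a$ be any $\mathcal H$-adapted predictor of $a(X)$. Apply (2) in the second system, and then (4) twice, with $\zeta=X$ and with $\zeta$ constant. Typically
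$$\iota_\Lambda\le\tfrac34\|a(X)-\hat a\|^2+4u .\tag{6}$$
Since the conditional mean minimises the mean squared error, (2) and (3) also give
$$E\iota_\Lambda\le\tfrac12E\|a(X)-\hat a\|^2 .\tag{7}$$

*Construction of the predictor.* Given $X$ and $Y^j_\lambda$, the vector $W^j$ is gaussian with mean $b(X)$ and precision $\Sigma^{-1}+\lambda I$. Conditioning on $(W^j)^\circ$ restricts it to a line with direction $v$. The mean on this line satisfies
$$v^\top(\Sigma^{-1}+\lambda I)\big((W^j)^\circ+a(X)v-b(X)\big)=0 .$$
Put $w_t=1/\omega_{tj}$, and let $\bar w$ be its average over $t$. Since $\Sigma^{-1}\mathbf 1=w$,
$$a(X)=\langle g,\,b(X)-(W^j)^\circ\rangle,\qquad g_t=\frac1{\sqrt T}\,\frac{w_t+\lambda}{\bar w+\lambda}.$$
Define $\hat g$ in the same way from $\hat w_t=1/\hat\omega_{tj}$. Take $\hat a=\langle\hat g,m-(W^j)^\circ\rangle$, where $m$ belongs to the first system. As $\langle g,v\rangle=\langle\hat g,v\rangle=1$,
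$$a(X)-\hat a=\langle\hat g,b(X)-m\rangle+\langle g-\hat g,b(X)-W^j\rangle .\tag{8}$$

*Part (b).* Here $g=v$, so Claim 4 is not needed and one takes $\hat g=v$. Equations (7) and (8) and Claim 3 give $E\iota\le\pi\log K$. Moreover,
$$I(X;s\mid y)=H(X\mid y)-H(X\mid W)\le H(X\mid W^\circ)-H(X\mid W)=E\iota .$$

*Part (a).* Since $|\hat g_t|\le\kappa/\sqrt T$, Claim 3 applies with $h=\hat g/\kappa$. The first term of (8) therefore typically has squared norm at most $C\kappa^2(\log K+u)$.

For the second term, put $\eta_j^2=T^{-1}\sum_t(w_t-\hat w_t)^2\le1$. Then
$$g_t-\hat g_t=\frac{T^{-1/2}(w_t-\hat w_t)+\hat g_t(\bar{\hat w}-\bar w)}{\bar w+\lambda},\qquad\text{so}\qquad|g-\hat g|\le\frac{2\kappa\eta_j}{\kappa^{-1}+\lambda}.$$
Let $Q_j$ be the integral over channel $j$ of the square of the second term. Condition on $X$ and the earlier channels. Then $g-\hat g$ is deterministic, and $b(X)-W^j$ is a centred gaussian process with covariance at most $\kappa I$ at each $\lambda$. Hence $Q_j$ is a sum of independent $\chi^2_1$ variables with nonnegative coefficients, whose total is at most
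$$\kappa\int_0^\infty|g-\hat g|^2d\lambda\le4\kappa^4\eta_j^2 .$$
Since $(1-2z)^{-1/2}\le e^{2z}$ for $0\le z\le\frac14$, the conditional mean of $\exp\big(Q_j/(16\kappa^4)-\eta_j^2/2\big)$ is at most one. Multiplying over $j$ and applying Markov's inequality, typically
$$\sum_jQ_j\le8\kappa^4\sum_j\eta_j^2+16\kappa^4u .$$

Finally $|w_t-\hat w_t|\le|\omega_{tj}-\hat\omega_{tj}|$. Claim 4 and (6) now show that typically $\iota_\Lambda\le C\kappa^7(\log K+u)$, uniformly in $\Lambda$. Let $\Lambda\to\infty$, and take $K=NT^2$ and $u=\log(CT/\varepsilon)$. ∎

## 5 Relationship with the Entropy Power Inequality

The map $y\mapsto y^\circ$ is the familiar operation of cepstral mean subtraction. Claim 1(b) says that, for a gaussian HMM with a common covariance, it destroys at most $\pi\log N$ nats about the state sequence, however many channels are normalised.

For independent frames in one channel, the bound $\log N$ follows from the generalised entropy power inequality of Zamir and Feder [11]. The use of estimation errors to prove such inequalities is due to Verdú and Guo [12]. The expectation form of (2) and (3) is essentially Duncan's identity [13], and the process $Y$ is a form of stochastic localisation [14].

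These results do not supply the bound for dependent frames. Claim 2 takes the place of independence, and appendix A supplies the exponential tail which a polynomial beam width requires.

## 6 Recognition with a Speaker Offset

### 6.1 The decoder

The decoder is the Rao-Blackwellised particle filter [6, 7]. At frame $t$ it holds $M$ partial paths $x_{\le t}$. Each has the weight
$$G_t(x_{\le t})=P(y_t\mid y_{<t},x_{\le t}),$$
a gaussian conditional density in which the speaker and the targets have been integrated out.

At $t=1$ the paths are drawn independently from the prior. At each later frame, each of $M$ new paths independently selects a parent with probability proportional to weight, and extends it by a prior transition. The decoder returns a final path $\hat X$, again selected in proportion to weight. It also returns the product $\hat P$ of the $T$ average weights.

This takes $M\cdot\mathrm{poly}(n,N,T)$ operations, counting real arithmetic, elementary functions and random draws at unit cost.

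### 6.2 Derivation of the beam width

**Claim 5**

Let the model of section 3.1 have spread at most $\kappa$, let $y$ be drawn from it, and let $0<\varepsilon\le\frac12$. If $M\ge(NT/\varepsilon)^{C\kappa^7}$, then
$$E\Big|\frac{\hat P}{P(y)}-1\Big|\le\varepsilon,\qquad E\,d_{\mathrm{TV}}\big(P(\hat X\in\cdot\mid y),\,P(X\in\cdot\mid y)\big)\le\varepsilon .$$
Moreover, let the transcription be any function of the path. The most frequent transcription in $\lceil\varepsilon^{-2}\rceil$ independent runs has error probability within $4\varepsilon$ of the minimum over all recognisers.

**Proof**

For $1\le t<t'\le T+1$ put
$$L_{tt'}(x)=\frac{P(x_{\le t}\mid y_{<t'})}{P(x_{\le t}\mid y_{<t})}=\frac{P(y_t,\dots,y_{t'-1}\mid y_{<t},x_{\le t})}{P(y_t,\dots,y_{t'-1}\mid y_{<t})}.$$
These ratios are first bounded along the true path. Paths on which they are large are then set aside, in the manner of Chatterjee and Diaconis [15].

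*The ratios.* Fix $t$ and write $X_t=(i,k,d)$, so that $k<t$. Given $X_t$, the pair $(X_{\le k},W_{\le k})$ is independent of $(W_{>k},s)$. It is a model of length $k$ and spread at most $\kappa$. Let $\iota_t$ be its information loss, with $\iota_t=0$ if $k=0$.

The array $(W_{\le k})^\circ$ is determined by $y_{<t}$ and $X_t$. Three applications of (5) therefore give
$$P(X_{\le t}\mid y_{<t'})\le e^uP(X_{\le t}\mid W,s,X_t)=e^uP(X_{\le k}\mid W_{\le k},X_t)$$
and
$$\begin{aligned}P(X_{\le t}\mid y_{<t})&=P(X_t\mid y_{<t})\,P(X_{\le k}\mid y_{<t},X_t)\\&\ge\frac{e^{-2u}}{NT^2}\,P(X_{\le k}\mid(W_{\le k})^\circ,X_t).\end{aligned}$$
Thus $L_{tt'}(X)\le NT^2e^{3u+\iota_t}$, except with probability $3e^{-u}$.

Take $u=\log(24T^2/\varepsilon)$, and apply Claim 1(a) to each $\iota_t$ with failure probability $\varepsilon/(8T)$. It follows that, for some $L=(NT/\varepsilon)^{C\kappa^7}$, the set
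$$\Omega=\Omega(y)=\{x:L_{tt'}(x)\le L\text{ for all }t<t'\}$$
satisfies $P(X\notin\Omega)\le\varepsilon/4$.

*The second moment.* Fix $y$. For a set $D$ of paths, let $\hat P(D)$ be $\hat P$ multiplied by the fraction of the final weight which lies in $D$. The following identities are known ([16]; see also [17, Lemmas 1 and 2]). First, $E\hat P(D)=P(y)P(D\mid y)$. Second,
$$E\hat P(D)^2=\sum_{J\subset\{1,\dots,T\}}M^{-|J|}\Big(1-\frac1M\Big)^{T-|J|}E_J\Big[1_D(\xi_T)1_D(\xi'_T)\prod_tG_t(\xi_t)G_t(\xi'_t)\Big].$$
Under $E_J$ the partial paths $\xi_t$ and $\xi'_t$ are extended independently by the prior, except that at each $t\in J$ the second is replaced by a copy of the first.

Take $D=\Omega$. The term $J=\emptyset$ is at most $(E\hat P(\Omega))^2$. For $J=\{t_1<\dots<t_p\}$, put $t_{p+1}=T+1$, bound $1_\Omega(\xi'_T)$ by one, and integrate out the second path given $\xi_T=x\in\Omega$. Its weights contribute
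$$P(y_{<t_1})\prod_{l=1}^pP(y_{t_l},\dots,y_{t_{l+1}-1}\mid y_{<t_l},x_{\le t_l})=P(y)\prod_{l=1}^pL_{t_lt_{l+1}}(x)\le P(y)L^p .$$
The first path contributes at most $P(y)$. Hence
$$\operatorname{Var}\big(\hat P(\Omega)/P(y)\big)\le(1+L/M)^T-1\le\varepsilon^2/4$$
whenever $M\ge8LT/\varepsilon^2$. Since $\hat P=\hat P(\Omega)+\hat P(\Omega^c)$,
$$E\big[\,|\hat P/P(y)-1|\ \big|\ y\big]\le\varepsilon/2+2P(\Omega^c\mid y).$$
Averaging over $y$ proves the first assertion.

*The output.* For every $D$,
$$\big|P(\hat X\in D\mid y)-P(D\mid y)\big|=\Big|E\Big[\frac{\hat P(D)}{\hat P}\Big(1-\frac{\hat P}{P(y)}\Big)\,\Big|\,y\Big]\Big| .$$
As $\hat P(D)\le\hat P$, the second assertion follows from the first.

Finally, the empirical frequencies of the transcriptions are within expected Euclidean distance $\varepsilon$ of their means. So they are within expected maximum distance $2\varepsilon$ of the posterior probabilities. Choosing the largest frequency loses at most twice that distance. ∎

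### 6.3 Remarks on the assumptions

Claim 5 averages over utterances, and its exponent depends on $\kappa$. The next claim shows that restrictions of both kinds are needed. Part (a) is in the spirit of [5].

Part (b) uses the assumption that learning parity with noise is hard [18], in the following form. Let $H\in\{0,1\}^{10n\times n}$ and $\sigma\in\{0,1\}^n$ be uniform, and let $e$ have independent Bernoulli$(1/20)$ entries. Then no randomised polynomial-time algorithm recovers $\sigma$ from $(H,\,H\sigma+e\bmod2)$ with probability at least $\frac12$ for all large $n$.

**Claim 6**

(a) Unless NP = RP, no randomised polynomial-time algorithm samples the posterior within total variation $\frac14$ for every model of spread 1 and every $y$.

(b) If learning parity with noise is hard, no randomised algorithm running in time polynomial in the model size and $\kappa$ achieves mean total variation $\frac14$ for every model, even when $y$ is drawn from the model.

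**Proof**

All durations are one in both parts.

(a) It is NP-complete to decide whether a graph with vertex classes $V_1,\dots,V_T$ has a clique with one vertex in each class. Take the $N$ vertices as states, and choose the state at frame $t$ independently and uniformly from $V_t$. Let $\chi_i$ be the edge-incidence vector of vertex $i$, padded with private coordinates so that all the $\chi_i$ have equally many ones. Use means $R\chi_i$, unit variances, $S=I$ and $y=0$.

Given the path, each channel of $y$ has precision $I-\mathbf 1\mathbf 1^\top/(T+1)$. Therefore
$$P(x\mid y)\propto\exp\big(R^2\,\mathrm{edges}(x)/(T+1)\big),$$
where $\mathrm{edges}(x)$ counts the edges among the chosen vertices. If $R^2\ge(T+1)(T\log N+3)$, the maximisers carry posterior mass at least $1-e^{-3}$. The sampler then finds a clique, if one exists, with probability greater than $\frac12$.

(b) With probability $1-o(1)$, the matrix $H$ has no zero row, every nonzero binary vector is mapped by $H$ to a vector of weight above $10n/4$, and $e$ has weight below $10n/8$. These are standard binomial estimates.

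Put $R=2n^4$. Index the $T=10n^2$ frames by pairs $(k,j)$ in lexicographic order, where $k$ is a row of $H$ and $j$ is a channel. For each $k$ independently, draw $e_k$ from Bernoulli$(1/20)$. Then draw $z_k$ uniformly from $\{1,\dots,R\}^n$ subject to $\langle H_k,z_k\rangle\equiv e_k\pmod 2$. The state at frame $(k,j)$ records $k$, $j$, $e_k$, $z_{kj}$ and the running parity. This is a Markov chain with $O(TR)$ states.

In channel $j$ this state has mean $z_{kj}$ and variance $R^{-2}$. In the other channels it has mean zero and variance $R^2$. Take $S=R^2I$. The spread is at most $R^4$.

In this model $y$ determines $e$ with probability $1-o(1)$. Indeed, rounding the difference between frames $(k,j)$ and $(1,j)$ in channel $j$ gives $z_{kj}-z_{1j}$. These differences give $Hz_1+e\bmod2$, and nearest-codeword decoding gives $e$. A posterior sample has the same joint law with $y$ as the true path, so it also records the true $e$ with probability $1-o(1)$.

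It remains to simulate $y$ from $c=H\sigma+e\bmod2$. Follow the model, but draw vectors $z'_k$ with parities $c_k$ in place of $e_k$. The resulting $y$ is unchanged if one

- replaces each $z'_k$ by $z'_k-\sigma$, which has parity $e_k$;
- adds $\sigma$ to the speaker offset;
- subtracts the corresponding entry of $\sigma$ from each noise coordinate of variance $R^2$.

After these shifts the variables are within total variation $O(nT/R)=o(1)$ of their model law given $e$. The sampler therefore reveals $e$ with probability at least $\frac34-o(1)$, and solving $H\sigma\equiv c+e$ gives $\sigma$. Only the polynomially many bits of $y$ which the sampler reads need be generated. ∎

## 7 Conclusions

A gaussian speaker offset can be preserved across all the segments of a segmental HMM at polynomial cost, provided that the channels are conditionally independent, the spread is bounded and the utterance follows the model. The reason is that the speaker carries only logarithmically much information about the path beyond that in the observations, in any dimension and for any transition structure.

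The exponent $\kappa^7$ has not been optimised. Unrestricted durations, full state-dependent covariance matrices, speaker effects which vary with the state, and the convergence of training are not covered.

## A Proof of the tail bound in Claim 3

A weak extra observation of $\langle h,b(X)\rangle$ is introduced. It destroys the Markov property of the posterior, and the correction which restores that property is essentially the quantity to be bounded.

### A.1 An auxiliary Markov law

Put $\rho=1/(72\pi)$. Append to $Y$ a coordinate $Y'$ with
$$dY'=\sqrt\rho\,\langle h,b(X)\rangle\,d\lambda+d\beta',$$
where $\beta'$ is an independent Brownian motion. A tilde marks quantities of the enlarged system, so $\tilde b=(b,\sqrt\rho\langle h,b\rangle)$. Extend $h$ by a zero coordinate.

Let $q$ be a law with the same support as $X$. Put $f=E_q\tilde b$ and $f^\zeta=E_q[\tilde b\mid\zeta]$. Define an operator on functions of the path by
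$$(\mathcal K\theta)(x)=\frac1T\sum_tE_q[\theta\mid X_t=x_t].$$
It preserves nonnegativity and $q$-means, and its values are additive functions. Define the following functions of $x$:
$$\psi=\frac\rho2\langle h,\tilde b-f\rangle^2,\qquad\delta=\frac1T\sum_t|f^{X_t}-f|^2,$$
$$\varphi=\sum_{k\ge1}2^{-k}\mathcal K^k\psi,\qquad r=\psi+\varphi-\pi\rho\,\delta .$$
The series is modelled on the iteration of Rubio de Francia [19]. It gives $E_q\varphi=E_q\psi$ and $\mathcal K(\psi+\varphi)=2\varphi$. Hence
$$\mathcal Kr\le2\varphi .\tag{9}$$
If $q$ is Markov, Claim 2 gives
$$E_qr=\rho\operatorname{Var}_q\langle h,b\rangle-\pi\rho\,E_q\delta\le0 .\tag{10}$$

Now let $q$ evolve according to
$$q_\lambda(x)\propto P(x)\exp\big(\tilde\ell_\lambda(\tilde b(x))+R_\lambda(x)\big),\qquad\frac{dR_\lambda}{d\lambda}=r,\qquad R_0=0 .$$
On each sample path, $r$ is a bounded Lipschitz function of the finite vector $R_\lambda$. So there is a unique solution, and it is adapted. Write $R$ for its terminal value.

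The only non-additive term in $\tilde\ell_\lambda(\tilde b(x))$ is $-\frac\rho2\int_0^\lambda\langle h,b(x)\rangle^2$. It is cancelled by the quadratic term of $\psi$, and the rest of $r$ is additive. Thus $q_\lambda$ is always Markov, and (10) holds throughout.

### A.2 Bounding the correction

For any function $\zeta$ of $X$, Itô's formula gives
$$\log\sum_xP(x\mid\zeta)\,e^{\tilde\ell(\tilde b(x))+R(x)}=\tilde\ell(f^\zeta)+\int E_q[r\mid\zeta]\,d\lambda .$$
Subtracting $\tilde\ell(\tilde m^\zeta)$ turns the left side into $\log E[e^{R(X)}\mid\tilde{\mathcal G}_*,\zeta]$. By Markov's inequality, $R(X)$ exceeds this by more than $u$ with probability at most $e^{-u}$. Together with (4), this gives
$$R(X)+\tfrac14\|f^\zeta-\tilde m^\zeta\|^2\le\int E_q[r\mid\zeta]\,d\lambda+3u ,\tag{11}$$
except with probability $3e^{-u}$. All the inequalities which follow hold typically.

Let $\Psi$, $\Phi$ and $\Delta$ be the integrals of $\psi(X)$, $\varphi(X)$ and $\delta(X)$. They are finite and nonnegative, and $R(X)=\Psi+\Phi-\pi\rho\Delta$. With $\zeta$ constant, (10) and (11) give
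$$\Psi+\Phi+\tfrac14\|f-\tilde m\|^2\le\pi\rho\Delta+3u .\tag{12}$$
Next take $\zeta=X_t$ in (11), average over $t$, and use (9) and (12):
$$\frac1{4T}\sum_t\|f^{X_t}-\tilde m^{X_t}\|^2\le\Phi+\pi\rho\Delta+3u\le2\pi\rho\Delta+6u .\tag{13}$$
By (2), (4) and (5), for every $t$,
$$\tfrac14\|\tilde m^{X_t}-\tilde m\|^2\le\log K+3u .\tag{14}$$

Write $f^{X_t}-f$ as the sum of $f^{X_t}-\tilde m^{X_t}$, $\tilde m^{X_t}-\tilde m$ and $\tilde m-f$. Then (12), (13) and (14) give
$$\Delta\le36\pi\rho\,\Delta+12\log K+144u .$$
Since $36\pi\rho=\frac12$, it follows that $\Delta\le C(\log K+u)$. By (12),
$$\Psi+\|f-\tilde m\|^2\le C(\log K+u).\tag{15}$$

### A.3 Removing the extra observation

Put $\hat m=(m,\sqrt\rho\langle h,m\rangle)$ and $\hat b=(b(X),\sqrt\rho\langle h,m\rangle)$. Apply (2) in both systems. As $\tilde\ell$ is a sum over coordinates,
$$\log\frac{P(X\mid\tilde{\mathcal G}_*)}{P(X\mid\mathcal G_*)}=\big[\tilde\ell(\tilde b(X))-\tilde\ell(\hat b)\big]-\big[\tilde\ell(\tilde m)-\tilde\ell(\hat m)\big].$$
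The left side is at least $-u$, by (5). By (4), the first bracket is at most $\frac34\rho A+2u$, and the second is at least $\frac14\|\tilde m-\hat m\|^2-2u$. Hence
$$\|\tilde m-\hat m\|^2\le3\rho A+20u .$$
Since $A=\|\langle h,\tilde b(X)-\hat m\rangle\|^2$ and $|h|\le1$, inequality (15) gives
$$A\le3\Big(\frac{2\Psi}\rho+\|f-\tilde m\|^2+\|\tilde m-\hat m\|^2\Big)\le C(\log K+u)+9\rho A .$$
As $A$ is finite and $9\rho<\frac12$, the tail bound follows. ∎

## B Proof of Claim 4

The estimates use square-root likelihood weights, a device taken from Bayesian consistency theory [20].

Put $d=d_{\max}\le T$. Divide the frames into at most $2T/d$ consecutive intervals of length at most $d$. Fix one such interval $J$, and let $J^+$ consist of the frames within distance $d$ of it. Then $|J^+|\le3d$, and $J^+$ contains every segment which meets $J$. Let $z$ list the segments of $X$ which meet $J^+$. There are at most $3\kappa+2\le5\kappa$ of them, so $z$ has at most $(K+1)^{5\kappa}$ possible values.

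Let $O_j$ be the restriction of $Y^j_\Lambda/\Lambda$ to $J^+$. Given $X$, these vectors are independent and gaussian. Their densities $F_j(\cdot\mid z)$ depend only on $z$, and their covariances satisfy $V_j(z)\preceq2\kappa I$. For $t\in J$, the $t$th row sum of $V_j(z)$ is $\omega_{tj}(z)+1/\Lambda$. Hence, for any possible list $z'$,
$$\sum_{t\in J}\big(\omega_{tj}(z)-\omega_{tj}(z')\big)^2\le3d\,\|V_j(z)-V_j(z')\|_{\mathrm{op}}^2 .\tag{16}$$

Project both gaussians onto a unit eigenvector which attains this operator norm. The resulting variances $\alpha,\alpha'\le2\kappa$ differ by exactly that norm. Projection can only increase the Bhattacharyya coefficient, and so can equating the means. Therefore
$$\int\sqrt{F_j(o\mid z)F_j(o\mid z')}\,do\le\Big(1-\frac{(\alpha-\alpha')^2}{(\alpha+\alpha')^2}\Big)^{1/4}\le1-\frac{\|V_j(z)-V_j(z')\|_{\mathrm{op}}^2}{64\kappa^2}.\tag{17}$$

For $t\in J$, let $\hat\omega_{tj}$ be the average of $\omega_{tj}(z')$ over all possible $z'$, with weights proportional to $\prod_{k<j}F_k(O_k\mid z')^{1/2}$. Put
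$$U_j=\sum_{z'}\prod_{k\le j}\Big(\frac{F_k(O_k\mid z')}{F_k(O_k\mid z)}\Big)^{1/2},\qquad c_j=\frac1{192\,d\kappa^2}\sum_{t\in J}(\omega_{tj}-\hat\omega_{tj})^2 .$$
By (16), (17) and Jensen's inequality,
$$E[U_j\mid X,O_1,\dots,O_{j-1}]\le(1-c_j)\,U_{j-1}.$$
Thus $U_j\exp(c_1+\dots+c_j)$ is a supermartingale. Now $U_0\le(K+1)^{5\kappa}$, and the term $z'=z$ shows that $U_n\ge1$. Except with probability $e^{-u}$,
$$\sum_jc_j\le5\kappa\log(K+1)+u .$$
Summing over the intervals, typically
$$\frac1T\sum_{j,t}(\omega_{tj}-\hat\omega_{tj})^2\le384\kappa^2\big(5\kappa\log(K+1)+u\big),$$
which proves the claim. ∎

## References

[1] M. J. Russell, *A segmental hidden Markov model for speech pattern processing*, Defence Research Agency memorandum, 1992.

[2] W. J. Holmes and M. J. Russell, "Probabilistic-trajectory segmental HMMs", *Computer Speech and Language* 13, 1999.

[3] T. J. Hazen, *The use of speaker correlation information for automatic speech recognition*, PhD thesis, MIT, 1998.

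[4] K. Yu and M. J. F. Gales, "Bayesian adaptive inference and adaptive training", *IEEE Trans. Audio, Speech and Language Processing* 15, 2007.

[5] U. Lerner and R. Parr, "Inference in hybrid networks: theoretical limits and practical algorithms", *Proc. UAI*, 2001.

[6] A. Doucet, N. de Freitas, K. Murphy and S. Russell, "Rao-Blackwellised particle filtering for dynamic Bayesian networks", *Proc. UAI*, 2000.

[7] R. Chen and J. S. Liu, "Mixture Kalman filters", *J. Royal Statistical Society B* 62, 2000.

[8] N. Kantas, A. Doucet, S. S. Singh, J. Maciejowski and N. Chopin, "On particle methods for parameter estimation in state-space models", *Statistical Science* 30, 2015.

[9] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd edition, Cambridge University Press, 1952.

[10] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd edition, Springer, 2001.

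[11] R. Zamir and M. Feder, "A generalization of the entropy power inequality with applications", *IEEE Trans. Information Theory* 39, 1993.

[12] S. Verdú and D. Guo, "A simple proof of the entropy-power inequality", *IEEE Trans. Information Theory* 52, 2006.

[13] T. E. Duncan, "On the calculation of mutual information", *SIAM J. Applied Mathematics* 19, 1970.

[14] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme", *Geometric and Functional Analysis* 23, 2013.

[15] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling", *Annals of Applied Probability* 28, 2018.

[16] F. Cérou, P. Del Moral and A. Guyader, "A nonasymptotic theorem for unnormalized Feynman–Kac particle models", *Ann. Inst. H. Poincaré Probab. Statist.* 47, 2011.

[17] A. Lee and N. Whiteley, "Variance estimation in the particle filter", arXiv:1509.00394, 2016.

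[18] A. Blum, M. Furst, M. Kearns and R. J. Lipton, "Cryptographic primitives based on hard learning problems", *Proc. CRYPTO*, 1993.

[19] J. L. Rubio de Francia, "Factorization theory and $A_p$ weights", *American J. Mathematics* 106, 1984.

[20] S. Walker and N. L. Hjort, "On Bayesian consistency", *J. Royal Statistical Society B* 63, 2001.
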